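# The Two-Thirds Law for Task Relevance in Active Multi-Task Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Active multi-task reinforcement learning from human feedback (RLHF) writes a target reward as a linear combination $\nu$ of source rewards and labels each source in proportion to $|\nu_m|$. Its cost is measured by $\|\nu\|_1$, a rule inherited from linear regression. We ask whether this rule survives when annotators are reliable, so that their comparisons are nearly deterministic, and we show that it does not. Consider Gaussian features in $\mathbb R^d$, a shared $k$-dimensional representation, $M\le cd$ sources, and Bradley–Terry inverse temperatures $\beta_m\in[1,\infty]$. For every configuration of tasks, the optimal number of source labels for a small error $\varepsilon$ is, up to absolute constants,

$$d\,\min_{\nu}\Big\{\frac{\|\nu\|_{2/3}}{\varepsilon}+\frac1{\varepsilon^2}\Big(\sum_m\frac{|\nu_m|}{\sqrt{\beta_m}}\Big)^2\Big\}.$$

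The lower bound is a strong converse, and it covers adaptive allocation and arbitrary pooling of data across tasks. Allocation by the $\ell_1$-minimal relevance can waste a factor $\sqrt k$, whatever estimator follows it. When the tasks share one temperature, the optimum is also attained with unknown relevance, at an extra cost independent of $\varepsilon$.

## 1 Introduction

RLHF fits a reward model to comparisons between responses (Christiano et al., 2017; Ouyang et al., 2022). Comparisons from a particular target user are scarce, while those from other users or criteria are easier to obtain. If the rewards share a low-dimensional representation, these source labels can replace most of the target labels.

The learner must then decide which sources to label. Chen and Wang (2024) express the target parameter as $\sum_m\nu_m\theta_m^*$, choose the task relevance $\nu$ of least $\ell_1$-norm, and sample nearly in proportion to $|\nu_m|$. Up to a coverage coefficient, they use $\tilde{\mathcal O}(\|\nu\|_1^2k(d+M)\varepsilon^{-2})$ source labels. Their analysis assumes bounded logits and rests on Fisher information, so a comparison behaves like a noisy linear measurement.

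Preference data have another regime. An annotator who always picks the response they value more still returns only one bit, and the estimation error then decays like $1/n$ instead of $1/\sqrt n$. What is the right measure of task relevance for such annotators?

A short calculation suggests an answer. If source $m$ is learned separately with error $d/n_m$, the squared error on the target is $d^2\sum_m\nu_m^2/n_m^2$. This is minimized by $n_m\propto|\nu_m|^{2/3}$, at total cost $d\|\nu\|_{2/3}/\varepsilon$. However, the calculation ignores the main resource of multi-task learning. When $M>k$, each label constrains many tasks at once. A learner could spread its budget thinly, fit all tasks jointly, and reallocate as it goes.

In this paper, we prove that no such strategy gains more than a constant factor, on any configuration of tasks.

- We give matching upper and lower bounds, without logarithmic factors, for arbitrary and unequal reliabilities (Theorems 1 and 2, Corollary 3). The lower bound is the main result.
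- We show that the $\ell_1$ rule can select the wrong sources and lose a factor $\sqrt k$ (Proposition 4).
- We attain the optimum when the relevance is unknown and the tasks share one temperature (Theorem 5).

We assume Gaussian features, whereas Chen and Wang allow more general features with bounded logits. Neither model contains the other.

### 1.1 Related Works

**Active Multi-task Learning.** Relevance-based sampling was introduced for linear regression by Chen, Du and Jamieson (2022). Wang et al. (2023) proposed the $\ell_1$ rule and also studied externally imposed nonlinear sample prices. Chen and Wang (2024) carried the rule to RLHF, and we follow their two-phase design. Wang, Zhou and Ying (2026) obtain minimax transfer rates for bounded Bradley–Terry scores under uniform sampling, governed by an $\ell_2$ relevance. All of these results have source cost of order $\varepsilon^{-2}$.

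**Halfspaces and Low Temperature.** A single noiseless halfspace needs $\Theta(d/\varepsilon)$ labels (Long, 1995, 2003). Hsu and Mazumdar (2024) showed that Gaussian logistic regression needs $d/\varepsilon+d/(\beta\varepsilon^2)$ labels, up to logarithms. Our single-task routine is a fresh-batch form of the normalized perceptron iteration studied by Matsumoto and Mazumdar (2025); see also Chen and Mazumdar (2026). We claim no novelty for its rate. Halfspaces in a shared subspace were studied by Balcan et al. (2015) and Cao et al. (2022). The latter show that feature errors accumulate in quadrature, and they prove a worst-case lower bound for learners with black-box access to a single-task learner. Our lower bound has no such restriction and applies to each configuration.

**Optimal Design.** The $\ell_1$ rule is a form of Elfving's (1952) theorem, and Corollary 3 is an analogue for one-bit responses. Lin et al. (2019) approach non-regular designs through Hellinger information. Our proof borrows three ideas:

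- a fixed point in the style of $\ell_1$ Lewis weights (Lewis, 1978; Cohen and Peng, 2015);
- rounding by volume sampling (Dereziński et al., 2018; Nikolov et al., 2019);
- moving orthogonally to nearly tight constraints, as in discrepancy theory (Lovett and Meka, 2015).

### 1.2 Notations

The letters $c,C$ denote positive absolute constants, which $\lesssim$, $\asymp$ and $\mathcal O$ hide. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\nu\|_{2/3}=(\sum_m|\nu_m|^{2/3})^{3/2}\ge\|\nu\|_1$. The projector onto a subspace $V$ is $\mathbf P_V$. We set $\omega=\mathbb E|Z|$ for $Z\sim\mathcal N(0,1)$, and use the conventions $1/\infty=0$ and $0/0=0$.

## 2 Preliminaries

There are $M$ source tasks $1,\dots,M$ and a target task $0$, each a linear contextual dueling bandit. A sample from task $m$ consists of a feature difference $x=\phi(s,a^1)-\phi(s,a^2)\in\mathbb R^d$ and a label $y\in\{\pm1\}$ with

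$$\mathbb P(y\mid x)=\mu(y\,x^\top\theta^*_m),\qquad \mu(t)=1/(1+e^{-t}).$$

**Assumption 1.** In every task $x\sim\mathcal N(0,\mathbf I_d)$, with $d\ge2$, and $\theta_m^*=\beta_m\mathbf Bw_m$. Here:

- each $w_m\in\mathbb R^k$ is a unit vector, and $\mathbf W=[w_1,\dots,w_M]$ has rank $k$;
- the extractor $\mathbf B$ is an unknown member of $\mathcal B$, the set of $d\times k$ matrices with all $k$ singular values in $[1/2,2]$;
- the inverse temperatures $\beta_m\in[1,\infty]$ are known.

Equivalently, $y=\operatorname{sgn}(x^\top\mathbf Bw_m+\zeta/\beta_m)$ for an independent standard logistic variable $\zeta$. This also defines the case $\beta_m=\infty$.

A *task relevance* is a solution of $\mathbf W\nu=w_0$. In the known relevance setting, the learner is given $\mathbf W$ and $w_0$. We put $\gamma=\max_{|J|=k}\sigma_{\min}(\mathbf W_J)\in(0,1]$, where $\mathbf W_J$ is a submatrix of columns. Theorems 1 and 2 do not depend on $\gamma$.

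**Active Multi-task Learning.** At each step the learner chooses a task, using all past data and internal randomness, and receives a fresh sample from it. An *$(N,n)$-learner* uses at most $N$ source samples and $n$ target samples on every run.

**Learning Objective.** Let $u_m=\mathbf Bw_m/\|\mathbf Bw_m\|$. The optimal target policy depends only on $u_0$, and we seek $\hat u$ with $\|\hat u-u_0\|\le\varepsilon$.

To translate this into policies, normalize the reward to $\phi^\top u_0$. The pessimistic policy over the $\varepsilon$-ball around $\hat u$ then has suboptimality at most $2\sqrt{C^*}\varepsilon$, where $C^*=\|\mathbb E_s\phi(s,\pi^*(s))\|^2$, by the argument of Zhu et al. (2023).

For a converse, take the bandit with $s\sim\mathcal N(0,\mathbf I)$, actions $a=\pm1$ and $\phi(s,a)=as/2$, which generates our comparisons. Any policy $\pi$ defines a vector $\hat u_\pi=\mathbb E[\pi(s)s]/\omega$ of norm at most one, and

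$$\mathrm{SubOpt}(\pi)=\tfrac\omega2(1-u_0^\top\hat u_\pi)\ge\tfrac\omega4\|\hat u_\pi-u_0\|^2 .$$

Equality holds for the greedy policy of a unit vector. In this bandit, our objective is therefore equivalent to finding an $\omega\varepsilon^2/4$-optimal policy.

## 3 Algorithm and Theory

Define the cost of a relevance vector and its two minima by

$$F_\varepsilon(\nu)=\frac{\|\nu\|_{2/3}}{\varepsilon}+\frac1{\varepsilon^2}\Big(\sum_{m=1}^M\frac{|\nu_m|}{\sqrt{\beta_m}}\Big)^2,$$

$$\Gamma(\varepsilon)=\min_{\|\mathbf W\nu-w_0\|\le\varepsilon}F_\varepsilon(\nu),\qquad \Gamma^*(\varepsilon)=\min_{\mathbf W\nu=w_0}F_\varepsilon(\nu).$$

Also let $\psi(\varepsilon)=1/\varepsilon+1/(\beta_0\varepsilon^2)$. Learning the target without any source takes about $d\psi(\varepsilon)$ labels.

### 3.1 Results for the Known Task Relevance Setting

We first describe a routine $\texttt{Refine}(m,n,V)$ for a task $m$, a budget $n\ge1$ and a subspace $V$. Start from any unit vector $v_0\in V$, and let $j^*$ be the largest integer with $2^{j^*+1}-1\le n$. For $j=0,\dots,j^*$, draw $2^j$ fresh samples and set

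$$z_j=v_j+\frac1{\omega2^j}\sum_i\big(y_i-\operatorname{sgn}(x_i^\top v_j)\big)\mathbf P_Vx_i,\qquad v_{j+1}=z_j/\|z_j\|.$$

Almost surely $z_j\neq0$. The *raw output* is $z_{j^*}$ and the *unit output* is $v_{j^*+1}$.

Given a total $N$ and a vector $\nu$, we allocate

$$n_m=\Big\lceil\frac N2\Big(\frac{|\nu_m|^{2/3}}{\sum_l|\nu_l|^{2/3}}+\frac{|\nu_m|\beta_m^{-1/2}}{\sum_l|\nu_l|\beta_l^{-1/2}}\Big)\Big\rceil.\tag{1}$$

> **Algorithm 1: Two-Thirds Sampling with Known Relevance.**
> 1. Choose $\nu$ attaining $\Gamma(\varepsilon)$ with at most $k+1$ nonzero entries (Lemma A.3). Compute $n_m$ by (1) with $N=dF_\varepsilon(\nu)$.
> 2. Let $V$ be the span of the raw outputs of $\texttt{Refine}(m,n_m,\mathbb R^d)$ over the sources with $n_m\ge1$.
> 3. Return the unit output $\hat u$ of $\texttt{Refine}(0,\lceil k\psi(\varepsilon)\rceil,V)$.

**Theorem 1.** *Suppose Assumption 1 holds and $\varepsilon\le1/2$. Algorithm 1 uses at most $3d\,\Gamma(\varepsilon)$ source labels and $\lceil k\psi(\varepsilon)\rceil$ target labels. For every $\mathbf B\in\mathcal B$, it satisfies $\mathbb E\|\hat u-u_0\|^2\le C\varepsilon^2$.*

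Our main theorem shows that this cannot be improved on any configuration.

**Theorem 2.** *There are absolute constants $c,C$ such that the following holds. Fix any $\mathbf W$, $w_0$ and $\beta_0,\dots,\beta_M$ as in Assumption 1, any $d\ge CM$ and any $\varepsilon>0$. Suppose that*

$$N<c\,d\,\Gamma(C\varepsilon)\qquad\text{and}\qquad n\le c\,d\,\psi(\varepsilon).$$

*Then for every $(N,n)$-learner there is $\mathbf B\in\mathcal B$ under which $\mathbb P(\|\hat u-u_0\|\le\varepsilon)\le e^{-d/40}$.*

Let $N^*$ be the least $N$ for which some $(N,n)$-learner has error at most $\varepsilon$ with probability at least $2/3$, for every $\mathbf B\in\mathcal B$.

**Corollary 3.** *If $d\ge CM$, $\varepsilon\le c\gamma^2/k$ and $Ck\psi(\varepsilon)\le n\le cd\psi(\varepsilon)$, then $N^*\asymp d\,\Gamma^*(\varepsilon)$. In particular, for deterministic sources,*

$$N^*\asymp\frac d\varepsilon\,\min_{\mathbf W\nu=w_0}\|\nu\|_{2/3}.$$

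**Remark 1.** Suppose all temperatures equal $\beta$, and let $\nu^*$ be an $\ell_1$-minimal relevance with at most $k$ nonzero entries. Then $1\le\|\nu^*\|_1\le\|\nu^*\|_{2/3}\le\sqrt k\|\nu^*\|_1$.

- If $\beta\varepsilon\le k^{-1/2}$, then $N^*\asymp d\|\nu^*\|_1^2/(\beta\varepsilon^2)$, and $\ell_1$ is the right measure.
- If $\beta\varepsilon\ge\min\|\nu\|_{2/3}$, then the deterministic formula holds.

**Remark 2.** Algorithm 1 uses the shared representation only to select sources and to fit the target. By Theorem 2, fitting the sources jointly saves at most a constant factor once the allocation is optimal.

Using $\nu^*$ in (1) loses at most a factor $\sqrt k$ when the temperatures are equal. The next result shows that the $\ell_1$ rule can really lose this much.

**Proposition 4.** *For every $k\ge3$ there is a configuration with $M=k+1$ and all $\beta_m=\infty$ that has the following properties.*

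1. *Its optimal cost satisfies $\Gamma^*(\varepsilon)\le3\sqrt2/\varepsilon$.*
2. *Let $d\ge CM$, $\varepsilon\le c/\sqrt k$, $n\le cd/\varepsilon$ and $N\le cd\sqrt k/\varepsilon$. Suppose a learner takes at most $\big(\frac{|\nu_m^*|}{2\|\nu^*\|_1}+\frac1{2M}\big)N$ labels from source $m$, as in Chen and Wang (2024). Then, for some $\mathbf B\in\mathcal B$, it has error at most $\varepsilon$ with probability at most $e^{-d/40}$.*

**Proof Sketch of Theorem 2.** Uncertainty about $\mathbf B$ acts like label noise. If task $m$ is known to resolution $\sigma_m$, one of its labels is worth about $\min(\beta_m,1/\sigma_m)$ linear measurements. This defines the resolutions of an allocation through a fixed point (Lemma B.1).

We first prove that error much smaller than $\sigma_0$ is exponentially unlikely (Lemma B.5). We flag the comparisons whose margin is of order $\sigma_m$, and move $\mathbf B$ in directions that leave them unchanged. These directions retain most of the freedom in $\mathbf Bw_0$, and the move costs only a factor $e^{\mathcal O(d)}$ in likelihood. The bound is strong enough for a union bound over allocations, which handles adaptivity.

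We then round the fixed point by volume sampling (Lemma B.2). This turns any allocation with small $\sigma_0$ into a relevance vector of comparable cost. Full proofs are in Appendices A–C.

### 3.2 Results for the Unknown Task Relevance Setting

Now let all temperatures equal $\beta$. The learner knows $k$, $\beta$ and $\gamma$ (a lower bound on $\gamma$ can be used in its place), but not $\mathbf W$ or $w_0$. Put $\eta=\gamma/(48k)$.

> **Algorithm 2: Active Two-Thirds Sampling.**
>
> *Phase 1: Estimating the relevance.*
> 1. Compute $\tilde u_0,\dots,\tilde u_M$ such that $\max_m\|\tilde u_m-u_m\|\le\eta$ with probability at least $1-\delta$. Let $\tilde{\mathbf U}=[\tilde u_1,\dots,\tilde u_M]$.
> 2. Let $\hat\nu$ minimize $F_\varepsilon(\nu)$ over the vectors with at most $k+1$ nonzero entries that satisfy $\|\tilde{\mathbf U}\nu-\tilde u_0\|\le\eta(1+\|\nu\|_1)$.
> 3. Let $\hat J$ maximize $\sigma_{\min}(\tilde{\mathbf U}_J)$ over $|J|=k$.
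>
> *Phase 2: Estimating the target.*
>
> 4. Compute $n_m$ by (1) from $\hat\nu$ and $N=dF_\varepsilon(\hat\nu)$. Add $\lceil N/k\rceil$ to $n_m$ for each $m\in\hat J$.
> 5. Run lines 2 and 3 of Algorithm 1.

**Theorem 5.** *Let $\varepsilon,\delta\le1/2$. Phase 1 uses $\mathcal O(d\psi(\eta)\log(M/\delta))$ labels per task, independently of $\varepsilon$. With probability at least $1-\delta$ over Phase 1, Phase 2 uses $\mathcal O(d\,\Gamma^*(\varepsilon))$ source labels and $\lceil k\psi(\varepsilon)\rceil$ target labels, and its conditional mean squared error is at most $C\varepsilon^2$.*

**Remark 3.** Theorem 2 also applies to learners who do not know $\mathbf W$ and $w_0$. The leading term is therefore optimal when $d\ge CM$.

**Proof Sketch of Theorem 5.** A rescaling of the best true relevance is feasible in line 2, so $\hat\nu$ is cheap. It becomes an exact relevance after a small correction supported on $\hat J$. The extra labels in line 4 pay for that correction. See Appendix D.

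## 4 Conclusion

We determined the source sample complexity of active multi-task RLHF with Gaussian features, for all inverse temperatures at least one. Noisy annotators are priced by an $\ell_1$-norm of the relevance, and reliable annotators by its $\ell_{2/3}$ quasi-norm.

Two directions remain open. The first is to relax $d\ge CM$ to $d\ge Ck$ in Theorem 2. The second is to go beyond Gaussian features. Our results concern labels only: selecting $\nu$ is a nonconvex problem, and we make no claim about its running time.

## References

- Balcan, M.-F., Blum, A. and Vempala, S. (2015). Efficient representations for lifelong learning and autoencoding. *COLT*.
- Cao, X., Liu, W. and Vempala, S. (2022). Provable lifelong learning of representations. arXiv:2110.14098.
- Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.
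- Chen, R. and Wang, L. (2024). The power of active multi-task learning in reinforcement learning from human feedback. arXiv:2405.11226.
- Chen, Y., Du, S. S. and Jamieson, K. (2022). Active multi-task representation learning. arXiv:2202.00911.
- Choi, K. P. (1994). On the medians of gamma distributions and an equation of Ramanujan. *Proc. Amer. Math. Soc.*
- Christiano, P. et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Dereziński, M., Warmuth, M. K. and Hsu, D. (2018). Leveraged volume sampling for linear regression. *NeurIPS*.
- Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.*
- Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.
- Kingman, J. F. C. (1993). *Poisson Processes*. Oxford University Press.
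- Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.*
- Lin, Y., Martin, R. and Yang, M. (2019). On optimal designs for non-regular models. arXiv:1802.10024.
- Long, P. M. (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks*.
- Long, P. M. (2003). An upper bound on the sample complexity of PAC-learning halfspaces with respect to the uniform distribution. *Inform. Process. Lett.*
- Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*
- Matsumoto, N. and Mazumdar, A. (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. *COLT*.
- Nikolov, A., Singh, M. and Tantipongpipat, U. (2019). Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*.
- Ouyang, L. et al. (2022). Training language models to follow instructions with human feedback. *NeurIPS*.
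- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, C., Zhou, F. and Ying, C. (2026). Optimal transfer learning for human preference scores from heterogeneous machine judges with application to LLM rankings. arXiv:2612.10590.
- Wang, Y., Chen, Y., Jamieson, K. and Du, S. S. (2023). Improved active multi-task representation learning via Lasso. arXiv:2306.02556.
- Zhu, B., Jordan, M. and Jiao, J. (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.

## A Proof of Theorem 1

Let $\mathbf U=[u_1,\dots,u_M]$.

### A.1 Auxiliary Lemmas

**Lemma A.1 (Single task).** *Let $\dim V=r\ge1$. The unit output $v$ of $\texttt{Refine}(m,n,V)$ satisfies*

$$\mathbb E\|v-u_m\|^2\lesssim\operatorname{dist}(u_m,V)^2+\frac{r^2}{n^2}+\frac r{\beta_mn}.$$

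*If $V=\mathbb R^d$, the raw output $z$ has mean $\lambda_mu_m$ for some $\lambda_m\in[c,1]$, and $\mathbb E\|z-\lambda_mu_m\|^2\lesssim d^2/n^2+d/(\beta_mn)$.*

*Proof.* Drop the index $m$, and put $\rho=\operatorname{dist}(u,V)$ and $t_j=r2^{-j}$.

**Step 1: One iteration.** By rotation invariance, $\mathbb E[\operatorname{sgn}(x^\top v_j)x\mid v_j]=\omega v_j$ and $\mathbb E[yx]=\lambda\omega u$, where

$$\lambda=\mathbb E\big[Z\tanh(\beta\|\mathbf Bw\|Z/2)\big]/\omega\in[c,1].$$

Hence $\mathbb E[z_j\mid v_j]=\lambda\mathbf P_Vu$.

A summand of $z_j$ vanishes unless $\operatorname{sgn}(x^\top v_j)\ne\operatorname{sgn}(x^\top u)$ or $y\ne\operatorname{sgn}(x^\top u)$. The first event has probability at most $\|v_j-u\|/2$. It depends only on the angle of $x$ in a plane containing $u$ and $v_j$, so the conditional mean of $\|\mathbf P_Vx\|^2$ on it is at most $r+2$. Given $Z=x^\top u$, the second event has probability at most $e^{-\beta|Z|/2}$ and is independent of $\|\mathbf P_Vx\|^2$, whose conditional mean is at most $r+Z^2$. Therefore

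$$\mathbb E\big[\|z_j-\lambda\mathbf P_Vu\|^2\mid v_j\big]\lesssim t_j\big(\|v_j-u\|+1/\beta\big).\tag{2}$$

**Step 2: Solving the recursion.** Let $e_j^2=\mathbb E\|v_j-u\|^2$ and $E_j=\rho^2+t_j^2+t_j/\beta$. Since $\|v_{j+1}-u\|\le2\|z_j-\lambda u\|/\lambda$, inequality (2) gives

$$e_{j+1}^2\le4\rho^2+Ct_j(e_j+1/\beta)\le e_j^2/8+C'E_j.$$

We have $e_0^2\le4E_0$ and $E_j\le4E_{j+1}$, so induction yields $e_j^2\le\max(4,8C')E_j$. As $2^{j^*}\ge n/4$, the first claim follows. The second follows from (2) at $j=j^*$. ∎

**Lemma A.2 (Transfer).** *Run lines 2 and 3 of Algorithm 1 with a fixed allocation supported on a set $S$, where $1\le|S|\le3k$. For every $\nu$ supported on $S$,*

$$\mathbb E\|\hat u-u_0\|^2\lesssim\varepsilon^2+\|\mathbf U\nu-u_0\|^2+\mathcal V(\nu),\qquad \mathcal V(\nu):=\sum_{m\in S}\nu_m^2\Big(\frac{d^2}{n_m^2}+\frac d{\beta_mn_m}\Big).$$

*If the allocation is at least (1) with $N=dF_\varepsilon(\nu)$, then $\mathcal V(\nu)\le6\varepsilon^2$.*

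*Proof.* Let $z^{(m)}$ be the raw outputs. The vector $\sum_m\nu_mz^{(m)}/\lambda_m$ lies in $V$ and has mean $\mathbf U\nu$. By independence and Lemma A.1, its total variance is $\mathcal O(\mathcal V(\nu))$. This bounds $\mathbb E\operatorname{dist}(u_0,V)^2$. Applying Lemma A.1 to the target, conditionally on $V$, gives the first claim. For the second, substituting (1) gives

$$\mathcal V(\nu)\le\frac{4d^2\|\nu\|_{2/3}^2}{N^2}+\frac{2d}N\Big(\sum_m\frac{|\nu_m|}{\sqrt{\beta_m}}\Big)^2\le6\varepsilon^2.\qquad∎$$

**Lemma A.3 (Sparsity).** *Both $\Gamma(\varepsilon)$ and $\Gamma^*(\varepsilon)$ are attained by vectors with at most $k+1$ nonzero entries.*

*Proof.* Take a minimizer and a closed orthant containing it. Within this orthant, fix the values of $\mathbf W\nu$ and $\sum_m|\nu_m|\beta_m^{-1/2}$. These are $k+1$ linear equations. The function $\sum_m|\nu_m|^{2/3}$ is concave on the resulting polyhedron and increasing in each $|\nu_m|$, so its minimum is attained at a vertex. A vertex has at most $k+1$ nonzero entries. ∎

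### A.2 Proof of Main Theorem

The vector $\nu$ in Algorithm 1 satisfies $\|\nu\|_1\ge\|\mathbf W\nu\|\ge1/2$. Hence

$$\Gamma(\varepsilon)\ge1/(2\varepsilon)\ge1.\tag{3}$$

The number of source labels is thus at most $d\Gamma(\varepsilon)+k+1\le3d\Gamma(\varepsilon)$. Define

$$\nu'_m=\nu_m\|\mathbf Bw_m\|/\|\mathbf Bw_0\|.\tag{4}$$

Then $|\nu'_m|\le4|\nu_m|$ and $\|\mathbf U\nu'-u_0\|\le4\|\mathbf W\nu-w_0\|\le4\varepsilon$. Apply Lemma A.2 to $\nu'$, using $\mathcal V(\nu')\le16\mathcal V(\nu)$. ∎

## B Proof of Theorem 2

Fix $K=10^4$ and $C_0=12e^6$. An *allocation* is a vector $(n_0,\dots,n_M)$ of nonnegative integers. It includes the target.

### B.1 The Resolution of an Allocation

**Lemma B.1 (Fixed point).** *For every allocation there are $p_0,\dots,p_M\ge0$ such that*

$$p_m=\frac{Kn_m}d\min\Big(\beta_m,\frac1{\sigma_m}\Big),\quad\text{where}\quad\mathbf\Sigma=\Big(\mathbf I+\sum_{m=0}^Mp_mw_mw_m^\top\Big)^{-1},\quad\sigma_m^2=w_m^\top\mathbf\Sigma w_m.\tag{5}$$

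*Proof.* The right side is continuous in $p$, and $1/\sigma_m\le\sqrt{1+\|p\|_1}$. It therefore maps $\{p\ge0:\|p\|_1\le R\}$ into itself for large $R$. Apply Brouwer's theorem. ∎

Fix one solution for each allocation. Put $\bar w_m=\mathbf\Sigma^{1/2}w_m/\sigma_m$ and $\tau_m=p_m\sigma_m^2$. The $\bar w_m$ are unit vectors, and

$$\mathbf\Sigma+\sum_{m=0}^M\tau_m\bar w_m\bar w_m^\top=\mathbf I_k.\tag{6}$$

**Lemma B.2 (From an allocation to a relevance).** *Let $\eta>0$. Suppose that $\sigma_0\le\eta/4$ and $n_0\le d\psi(\eta)/(16K)$. For any weights $c_1,\dots,c_M\ge0$, there are $\nu\in\mathbb R^M$ and $q\in[0,\infty)^M$, with $\nu_m=0$ whenever $q_m=0$, such that*

$$\|\mathbf W\nu-w_0\|\le\eta,\qquad\sum_{m=1}^M\frac{\nu_m^2}{q_m}\le\eta^2,\qquad\sum_{m=1}^Mc_m\Big(\sqrt{q_m}+\frac{q_m}{\beta_m}\Big)\le\frac{16K}d\sum_{m=1}^Mc_mn_m.$$

*Proof.* **Step 1: Volume sampling.** Let $j_0,\dots,j_M$ be independent Poisson variables with means $\tau_m$, and let $\mathbf A=\mathbf\Sigma+\sum_mj_m\bar w_m\bar w_m^\top$. For fixed $z$, the determinant $\det(\mathbf A+zz^\top)$ is affine in each $j_m$ separately. By independence and (6),

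$$\mathbb E\det(\mathbf A+zz^\top)=\det(\mathbf I+zz^\top)=1+\|z\|^2.$$

In particular, $\det\mathbf A$ is the density of a probability measure $Q$. The identity $\det(\mathbf A)\,z^\top\mathbf A^{-1}z=\det(\mathbf A+zz^\top)-\det\mathbf A$ gives

$$\mathbb E_Q[z^\top\mathbf A^{-1}z]=\|z\|^2.$$

The Poisson identity $\mathbb E[jf(j)]=\tau\,\mathbb Ef(j+1)$ gives

$$\mathbb E_Qj_m=\tau_m\mathbb E\det(\mathbf A+\bar w_m\bar w_m^\top)=2\tau_m.$$

Put $q_m=j_m/\sigma_m^2$ and $\mathbf G=\mathbf I+\sum_{m=0}^Mq_mw_mw_m^\top$, so that $\mathbf A=\mathbf\Sigma^{1/2}\mathbf G\mathbf\Sigma^{1/2}$. Take $z=\mathbf\Sigma^{1/2}w_0$, and use (5) together with $\sqrt{j_m}\le j_m$. We obtain

$$\mathbb E_Q[w_0^\top\mathbf G^{-1}w_0]=\sigma_0^2,\qquad\mathbb E_Q\Big[\sqrt{q_m}+\frac{q_m}{\beta_m}\Big]\le2p_m\Big(\sigma_m+\frac1{\beta_m}\Big)\le\frac{4Kn_m}d.$$

Apply Markov's inequality three times, each with factor $4$. Some realization then satisfies the last inequality of the lemma, together with

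$$w_0^\top\mathbf G^{-1}w_0\le\eta^2/4,\qquad\sqrt{q_0}+q_0/\beta_0\le\psi(\eta).$$

The latter means that $q_0\le\eta^{-2}$.

**Step 2: Removing the target.** Let $b=\mathbf G^{-1}w_0$ and $\xi_m=q_mw_m^\top b$. Then

$$w_0-\sum_{m=0}^M\xi_mw_m=b,\qquad\|b\|^2+\sum_{m=0}^M\frac{\xi_m^2}{q_m}=w_0^\top\mathbf G^{-1}w_0\le\frac{\eta^2}4.$$

Hence $\xi_0^2\le q_0\eta^2/4\le1/4$. The vector $\nu_m=\xi_m/(1-\xi_0)$ has the required properties. ∎

For this $\nu$ and $q$ and any set $S$ of sources, Hölder's inequality gives

$$\|\nu_S\|_{2/3}\le\eta\sum_{m\in S}\sqrt{q_m},\qquad\Big(\sum_{m=1}^M\frac{|\nu_m|}{\sqrt{\beta_m}}\Big)^2\le\eta^2\sum_{m=1}^M\frac{q_m}{\beta_m}.\tag{7}$$

### B.2 A Strong Converse for One Allocation

Fix an allocation. In the *Poisson experiment*, $\mathbf B$ has independent $\mathcal N(0,1/d)$ entries, and task $m$ supplies an independent $\mathrm{Poisson}(n_m)$ number of samples. We give the estimator the following extra information, which can only help it.

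Call task $m$ *sharp* if $\beta_m\sigma_m\ge1$, and *smooth* otherwise. Consider a sample $i$ from task $m$.

- **Sharp task.** Reveal the logistic variable $\zeta_i$. Put $t_i=(x_i^\top\mathbf Bw_m+\zeta_i/\beta_m)/\sigma_m$, so that $y_i=\operatorname{sgn}t_i$. Independently *flag* the sample with probability $1/(1+t_i^2)$, and reveal the flag. Set $h_i=2/t_i^2$.
- **Smooth task.** The sample is never flagged. Put $t_i=\beta_mx_i^\top\mathbf Bw_m$ and $h_i=2\beta_m^2\sigma_m^2/(1+t_i^2)$.

The numbers $t_i$ and $h_i$ are not revealed. Let $a_i=x_i\otimes\bar w_m\in\mathbb R^{dk}$. Let $\ell_i(\delta)$ be the probability of the observed label and flag, given $x_i$ and any revealed $\zeta_i$, when $x_i^\top\mathbf Bw_m$ is shifted by $\sigma_m\delta$.

**Lemma B.3 (Flags).** *Every unflagged sample satisfies, for all $\delta\in\mathbb R$,*

$$\sqrt{\ell_i(\delta)\ell_i(-\delta)}\ge\ell_i(0)\,(1-h_i\delta^2)_+.\tag{8}$$

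*Conditionally on any $\mathbf B\in\mathcal B$,*

$$\mathbb E\,\#\{\text{flagged}\}\le\frac{3dk}K,\qquad\mathbb E\sum_{\text{flagged}}a_ia_i^\top\preceq\frac{3d}K\mathbf I,\qquad\mathbb E\sum_{\text{unflagged}}h_ia_ia_i^\top\preceq\frac{6d}K\mathbf I.\tag{9}$$

*Proof.* **Step 1: Likelihoods.** For a sharp task, $\ell_i(\delta)=\varphi(|t|+y\delta)$ with $\varphi(s)=s_+^2/(1+s^2)$. If $|\delta|\ge|t|$, then (8) is trivial. Otherwise, the AM–GM inequality in the denominator gives

$$\frac{\sqrt{\ell_i(\delta)\ell_i(-\delta)}}{\ell_i(0)}\ge\Big(1-\frac{\delta^2}{t^2}\Big)\frac{1+t^2}{1+t^2+\delta^2}\ge1-\frac{2\delta^2}{t^2}.$$

For a smooth task, put $s=\beta_m\sigma_m|\delta|$ and $b=\max(1,|t|)$, so that $s^2/b^2\le h_i\delta^2$. We may assume $s\le b$. Convexity gives $\sinh(s/2)\le(s/b)\sinh(b/2)\le(s/b)\cosh(t/2)$. Hence

$$\frac{\ell_i(\delta)\ell_i(-\delta)}{\ell_i(0)^2}=\Big(1+\frac{\sinh^2(s/2)}{\cosh^2(t/2)}\Big)^{-1}\ge1-\frac{s^2}{b^2},$$

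which implies (8).

**Step 2: Moments.** For $s>0$ and $z\in\mathbb R$, let $\chi(x)=\big(1+(x^\top\mathbf Bw_m+z)^2/s^2\big)^{-1}$. This is a function of $\alpha=x^\top u_m$, with Lebesgue integral at most $2\pi s$. The standard normal density is at most $0.4$, and so is $\alpha^2$ times that density. The component of $x$ orthogonal to $u_m$ is centered and independent of $\alpha$. Therefore

$$\mathbb E\chi\le3s,\qquad\mathbb E[\chi\,xx^\top]\preceq3s\mathbf I.$$

For a sharp task, use $s=\sigma_m$ and $z=\zeta/\beta_m$. The flag probability is $\chi$, and $(1-\chi)h=2\chi$. Moreover, $n_m\sigma_m=d\tau_m/K$ by (5).

For a smooth task, use $s=1/\beta_m$ and $z=0$. Then $h=2\beta_m^2\sigma_m^2\chi$ and $n_m\beta_m\sigma_m^2=d\tau_m/K$.

Thus task $m$ contributes at most

$$\frac{3d\tau_m}K,\qquad \frac{3d\tau_m}K\,\mathbf I\otimes\bar w_m\bar w_m^\top,\qquad \frac{6d\tau_m}K\,\mathbf I\otimes\bar w_m\bar w_m^\top$$

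to the three quantities in (9). Sum over $m$ and use (6). ∎

Let $\mathbf P$ project onto the orthogonal complement of the flagged $a_i$. For $v\in\mathbb R^k$, let $\mathbf T_v:\mathbb R^d\to\mathbb R^{dk}$ be the map $g\mapsto g\otimes v$. It is an isometry when $\|v\|=1$. Write $\mathbf T=\mathbf T_{\bar w_0}$ and $\mathbf H=\mathbf T^\top\mathbf P\mathbf T$, so that $0\preceq\mathbf H\preceq\mathbf I_d$.

There may be far more than $d$ flagged samples. The next lemma shows that they still constrain only a small part of the target.

**Lemma B.4 (The target remains free).** *If $d\ge44k$, then $\mathbb P(\operatorname{tr}\mathbf H<3d/4\mid\mathbf B)\le e^{-d/20}$ for every $\mathbf B\in\mathcal B$.*

*Proof.* **Step 1: A jump process.** Given $\mathbf B$, the flagged samples form a Poisson process. Give them independent uniform arrival times in $[0,1]$, and define $\mathbf P_s$ from those that arrive by time $s$. Let

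$$X_s(v)=\operatorname{tr}\mathbf T_v^\top(\mathbf I-\mathbf P_s)\mathbf T_v.$$

This is a positive semidefinite quadratic form in $v$. For a unit vector $v$, the arrival of $a$ at time $s$ increases it by

$$D=\frac{\|\mathbf T_v^\top\mathbf P_{s-}a\|^2}{\|\mathbf P_{s-}a\|^2}\in[0,1].$$

This increment satisfies

$$D\le\frac4d\|\mathbf T_v^\top\mathbf P_{s-}a\|^2+\mathbf 1\{\|\mathbf P_{s-}a\|^2<d/4\}.\tag{10}$$

Let $s^*$ be the first time at which $\max_{\|v\|=1}X_s(v)>d/4$, with $s^*=\infty$ if there is none.

**Step 2: Bounding the drift.** Let $s\le s^*$ and $a=x\otimes\bar w_m$. The flag depends on $x$ only through $x^\top u_m$. Given this component and the past, $\mathbf P_{s-}a$ is Gaussian. Its covariance is at most $\mathbf I$ and has trace at least $d-X_{s-}(\bar w_m)-1\ge d/2$. By Lemma E.2(b), the indicator in (10) has conditional mean at most $32/d$.

By (9), the integral of $D$ against the intensity of flagged samples is therefore at most

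$$\frac4d\cdot\frac{3d}K\cdot d+\frac{32}d\cdot\frac{3dk}K\le\frac{108d}K.$$

**Step 3: A union bound.** Since $e^D-1\le2D$, the process $\exp\big(X_{s\wedge s^*}(v)-216ds/K\big)$ is a supermartingale. Thus

$$\mathbb P\big(X_{1\wedge s^*}(v)>d/8\big)\le e^{216d/K-d/8}\le e^{-d/10}.$$

If $s^*\le1$, this event occurs for some $v$ in a fixed $1/4$-net of size at most $9^k$ (Lemma E.4). Hence $\mathbb P(s^*\le1)\le9^ke^{-d/10}\le e^{-d/20}$. Finally, $\operatorname{tr}\mathbf H=d-X_1(\bar w_0)$. ∎

**Lemma B.5 (Strong converse).** *If $d\ge44k$ and $\sigma_0\ge C_0\varepsilon$, then every estimator in the Poisson experiment satisfies*

$$\mathbb P\big(\mathbf B\in\mathcal B,\ \|\hat u-u_0\|\le\varepsilon\big)\le2e^{-d/20}.$$

*Proof.* Let $\mathcal D$ consist of everything revealed, together with the estimator's random seed. The counts, features, revealed $\zeta_i$ and seed are independent of $\mathbf B$. Hence $(\mathbf B,\mathcal D)$ has a joint density $L(\mathbf B,\mathcal D)$ with respect to the product of Lebesgue measure and a fixed measure. This density is the Gaussian prior density times the probabilities of the labels and flags. Note that $\mathbf P$, $\mathbf H$ and $\hat u$ are functions of $\mathcal D$ alone.

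**Step 1: The perturbation.** Let $g\sim\mathcal N(0,\mathbf I_d)$ be independent of everything else. Let $\operatorname{mat}$ be the linear isometry sending $x\otimes v$ to $xv^\top$, and define

$$\mathbf\Delta=d^{-1/2}\operatorname{mat}(\mathbf P\mathbf Tg)\,\mathbf\Sigma^{1/2}.$$

For a sample $i$ from task $m$, we have $x_i^\top\mathbf\Delta w_m=\sigma_m\delta_i$, where $\delta_i=d^{-1/2}a_i^\top\mathbf P\mathbf Tg$. This vanishes for flagged samples. In general, $\delta_i$ is a centered Gaussian in $g$ with variance $s_i^2=\|\mathbf T^\top\mathbf Pa_i\|^2/d$. Also,

$$d\|\mathbf\Delta\|_F^2\le\|g\|^2,\qquad\mathbf\Delta w_0=\sigma_0d^{-1/2}\mathbf Hg.\tag{11}$$

**Step 2: Its cost in likelihood.** Let $R=\mathbb E_gL(\mathbf B+\mathbf\Delta,\mathcal D)/L(\mathbf B,\mathcal D)$. Pair $g$ with $-g$ and apply the AM–GM inequality. The prior contributes the factor $e^{-d\|\mathbf\Delta\|_F^2/2}$, and flagged samples contribute $1$. By (8), (11), Lemma E.1 and Lemma E.2(a),

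$$R\ge\mathbb E_g\Big[\prod_{l=1}^de^{-g_l^2/2}\prod_{\text{unflagged}}(1-h_i\delta_i^2)_+\Big]\ge2^{-d/2}\prod_{\text{unflagged}}(1+9h_is_i^2)^{-1}.$$

Given $\mathbf B$, the unflagged samples form a Poisson process that is independent of the flagged ones, and hence of $\mathbf P$. For $\mathbf B\in\mathcal B$, Lemma E.3 and (9) give

$$\mathbb E[R^{-1}\mid\mathbf B,\mathbf P]\le2^{d/2}\exp\Big(\frac9d\cdot\frac{6d}K\operatorname{tr}\mathbf H\Big)\le e^d.\tag{12}$$

**Step 3: Its effect on the target.** Let

$$\mathcal E=\{\mathbf B\in\mathcal B,\ \|\hat u-u_0\|\le\varepsilon,\ \operatorname{tr}\mathbf H\ge3d/4\}.$$

For fixed $\mathcal D$ and $g$, the map $\mathbf B\mapsto\mathbf B+\mathbf\Delta$ is a translation. Changing variables gives

$$\mathbb E[\mathbf 1_{\mathcal E}R]\le\mathbb E\,\mathbb P_g\big((\mathbf B-\mathbf\Delta,\mathcal D)\in\mathcal E\big).$$

Let $\mathbf\Pi$ project onto $\hat u^\perp$. The event on the right requires $\operatorname{tr}\mathbf H\ge3d/4$ and $\|\mathbf\Pi(\mathbf B-\mathbf\Delta)w_0\|\le2\varepsilon$.

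Under the first condition, at least $d/2$ eigenvalues of $\mathbf H$ are at least $1/2$. So $\mathbf\Pi\mathbf H$ has $r\ge d/2-1\ge d/3$ singular values that are at least $1/2$. By (11), the second condition confines the corresponding $r$ coordinates of $g$ to a ball of radius $4\varepsilon\sqrt d/\sigma_0$. Lemma E.2(c) yields

$$\mathbb E[\mathbf 1_{\mathcal E}R]\le(12\varepsilon/\sigma_0)^{d/3}\le e^{-2d}.$$

**Step 4: Finishing the proof.** By the Cauchy–Schwarz inequality and (12),

$$\mathbb P(\mathcal E)^2\le\mathbb E[\mathbf 1_{\mathcal E}R]\;\mathbb E[\mathbf 1_{\mathcal E}R^{-1}]\le e^{-d}.$$

Adding the probability from Lemma B.4 completes the proof. ∎

### B.3 Proof of Main Theorem

**Lemma B.6 (Adaptive learners).** *Let $d\ge CM$, and let $\mathcal A$ be a set of at most $8^M$ allocations, each with $\sigma_0\ge C_0\varepsilon$. Suppose that on every run a learner's sample counts are bounded coordinatewise by some member of $\mathcal A$. Then, for some $\mathbf B\in\mathcal B$, its error is at most $\varepsilon$ with probability at most $e^{-d/40}$.*

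*Proof.* Draw $\mathbf B$ from the Gaussian prior, and generate an infinite list of samples for each task in advance. Fix a member of $\mathcal A$. In its Poisson experiment, reveal initial segments of the lists and run the learner on them, stopping if a segment runs out.

By Lemma E.3, with probability at least $2^{-M-1}$ every segment has length at least $n_m$. This event is independent of $\mathbf B$, the lists and the seed. Lemma B.5 therefore gives

$$\mathbb P\big(\mathbf B\in\mathcal B,\ \text{error}\le\varepsilon,\ \text{counts}\le(n_0,\dots,n_M)\big)\le2^{M+2}e^{-d/20}.$$

Sum over $\mathcal A$, and use $\mathbb P(\mathbf B\in\mathcal B)\ge1/2$ (Lemma E.4 and $k\le M$). The success probability given $\mathbf B\in\mathcal B$ is at most $8\cdot16^Me^{-d/20}\le e^{-d/40}$. ∎

*Proof of Theorem 2.* Let $b=\max(1,\lceil N/M\rceil)$. Let $\mathcal A$ contain the allocations with $n_0=n$ whose source counts are multiples of $b$ and sum to at most $2N$. Then $|\mathcal A|\le\binom{3M}M\le8^M$. Rounding the source counts of a run up to multiples of $b$ adds at most $M(b-1)\le N$, so every run is covered.

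Put $\eta=4C_0\varepsilon$. For small $c$, the hypothesis on $n$ gives $n\le d\psi(\eta)/(16K)$. Suppose some member of $\mathcal A$ has $\sigma_0<C_0\varepsilon$. Lemma B.2 with all $c_m=1$, together with (7), gives

$$\Gamma(\eta)\le F_\eta(\nu)\le\sum_{m=1}^M\Big(\sqrt{q_m}+\frac{q_m}{\beta_m}\Big)\le\frac{32KN}d.$$

Since $\Gamma$ is nonincreasing, this contradicts $N<cd\,\Gamma(C\varepsilon)$ when $C\ge4C_0$ and $c\le1/(32K)$. Hence Lemma B.6 applies. ∎

## C Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* We first compare the two minima. Let $\eta\le\gamma^2/(2k)$, and let $\nu$ attain $\Gamma(\eta)$. There is a vector $\alpha$ with at most $k$ nonzero entries such that $\mathbf W(\nu+\alpha)=w_0$ and $\|\alpha\|\le\eta/\gamma$.

Since $\|\alpha\|_{2/3}\le k\|\alpha\|$ and $\|\alpha\|_1^2\le k\|\alpha\|^2$, we have $F_\eta(\alpha)\le2k/\gamma^2$. This is at most $2\Gamma(\eta)$ by (3). Using $F_\eta(\nu+\alpha)\le2F_\eta(\nu)+2F_\eta(\alpha)$, we get

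$$\Gamma(\eta)\le\Gamma^*(\eta)\le6\Gamma(\eta).$$

Rescaling $\varepsilon$ by a constant changes $\Gamma^*$ and $\psi$ by at most constant factors. The lower bound now follows from Theorem 2. The upper bound follows from Theorem 1 at accuracy $c\varepsilon$ and Markov's inequality. ∎

*Proof of Proposition 4.* **Step 1: The configuration.** Let $w_0=e_1$. There are two groups of sources.

- The *pair* is $\frac13e_1\pm\frac{\sqrt8}3e_2$.
- The *crowd* is $\frac12e_1+\frac{\sqrt3}2s_j$ for $j=1,\dots,k-1$, where the $s_j$ are the unit vertices of a centered regular simplex in $\operatorname{span}(e_3,\dots,e_k)$.

Every relevance puts $3t/2$ on each member of the pair and $2(1-t)/(k-1)$ on each member of the crowd, for some $t\in\mathbb R$. Its $\ell_1$-norm $3|t|+2|1-t|$ is minimized only at $t=0$, so $\nu^*$ vanishes on the pair. At $t=1$ we have $\|\nu\|_{2/3}=3\sqrt2$, which proves the first claim.

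**Step 2: Applying Lemma B.2.** Take the allocation in the statement, rounded down, with $n_0=n$. Put $\eta=4C_0\varepsilon\le1/(4\sqrt k)$, and suppose that $\sigma_0<C_0\varepsilon$. Use weight $k$ on the pair and weight $1$ on the crowd, so that $\sum_mc_mn_m\le2N$. Lemma B.2 and (7) give a vector $\nu$ with $\|\mathbf W\nu-w_0\|\le\eta$ and

$$k\|\nu_{\rm pair}\|_{2/3}+\|\nu_{\rm crowd}\|_{2/3}\le32K\eta N/d.\tag{13}$$

**Step 3: Bounding the left side.** The first coordinate of $\mathbf W\nu$ is at least $3/4$. So either $\|\nu_{\rm pair}\|_1\ge3/4$, or the crowd coefficients have mean $\bar\nu\ge1/(k-1)$. In the second case, summing over the crowd,

$$\sum_j(\nu_j-\bar\nu)^2\le\Big\|\sum_j\nu_js_j\Big\|^2\le\frac43\eta^2\le\frac1{12k}.$$

Hence at least two thirds of the crowd coefficients are at least $1/(2(k-1))$.

In both cases the left side of (13) is at least a constant times $\sqrt k$. This contradicts $N\le cd\sqrt k/\varepsilon$ for small $c$. Thus $\sigma_0\ge C_0\varepsilon$, and Lemma B.6 applies to this single allocation. ∎

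## D Proof of Theorem 5

**Step 1: The pilot.** By Lemma A.1, $\mathcal O(d\psi(\eta))$ labels estimate any $u_m$ within $\eta/3$ with probability $3/4$. Repeat this $\mathcal O(\log(M/\delta))$ times, and keep an estimate that lies within $2\eta/3$ of more than half of the estimates. By Hoeffding's inequality and a union bound, $\max_m\|\tilde u_m-u_m\|\le\eta$ with probability at least $1-\delta$. Condition on such a pilot.

**Step 2: The cost.** Take a sparse minimizer for $\Gamma^*(\varepsilon)$ and rescale it by (4). The result $\nu'$ satisfies $\mathbf U\nu'=u_0$, so it is feasible in line 2. Hence $F_\varepsilon(\hat\nu)\le16\Gamma^*(\varepsilon)$. Phase 2 uses at most $2N+2k+1\lesssim d\,\Gamma^*(\varepsilon)$ source labels.

**Step 3: The correction.** Feasibility gives $\|\mathbf U\hat\nu-u_0\|\le2\eta(1+\|\hat\nu\|_1)$. Since $\|u_0\|=1$ and $\|\mathbf U\hat\nu\|\le\|\hat\nu\|_1$, it follows that $\|\hat\nu\|_1\ge1/2$. Therefore

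$$\|\mathbf U\hat\nu-u_0\|\le6\eta\|\hat\nu\|_1.$$

Some $J$ has $\sigma_{\min}(\mathbf U_J)\ge\gamma/4$, so $\sigma_{\min}(\mathbf U_{\hat J})\ge\gamma/4-2\eta\sqrt k\ge\gamma/8$. In particular, the columns of $\mathbf U_{\hat J}$ span the range of $\mathbf B$. There is thus a vector $\alpha$ supported on $\hat J$ with

$$\mathbf U(\hat\nu+\alpha)=u_0,\qquad\|\alpha\|\le48\eta\|\hat\nu\|_1/\gamma=\|\hat\nu\|_1/k.$$

**Step 4: Finishing the proof.** Each source in $\hat J$ has budget at least $N/k$, so

$$\mathcal V(\alpha)\le\frac{d^2\|\hat\nu\|_1^2}{N^2}+\frac{d\|\hat\nu\|_1^2}{\beta N}\le2\varepsilon^2.$$

Hence $\mathcal V(\hat\nu+\alpha)\le2\mathcal V(\hat\nu)+2\mathcal V(\alpha)\le16\varepsilon^2$. At most $2k+1\le3k$ sources are used, so Lemma A.2 applied to $\hat\nu+\alpha$ completes the proof. ∎

## E Important Lemmas

**Lemma E.1 (Šidák, 1967).** *Let $Z_1,\dots,Z_r$ be centered and jointly Gaussian, and let $f_1,\dots,f_r$ be nonnegative nonincreasing functions on $[0,\infty)$. Then $\mathbb E\prod_if_i(|Z_i|)\ge\prod_i\mathbb Ef_i(|Z_i|)$.*

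Šidák's theorem is the case of indicator functions. The general case follows by integrating over level sets.

**Lemma E.2 (Gaussian estimates).**

(a) *For $Z\sim\mathcal N(0,1)$ and $a\ge0$, we have $\mathbb E(1-aZ^2)_+\ge1/(1+9a)$.*

(b) *If $Y$ is a Gaussian vector whose covariance is at most $\mathbf I$ and has trace at least $d/2$, then $\mathbb P(\|Y\|^2<d/4)\le32/d$.*

(c) *A ball of radius $b$ in $\mathbb R^r$ has standard Gaussian measure at most $(b\sqrt{e/r})^r$.*

*Proof.* (a) For $a\le1/2$, the mean is at least $1-a\ge1/(1+2a)$. For $a>1/2$, it is at least $\frac12\mathbb P(|Z|\le(2a)^{-1/2})\ge0.24(2a)^{-1/2}\ge1/(9a)$.

(b) If $Y$ has mean $y$ and covariance $\mathbf S$, then $\operatorname{Var}\|Y\|^2=2\operatorname{tr}\mathbf S^2+4y^\top\mathbf Sy\le4\mathbb E\|Y\|^2$. Apply Chebyshev's inequality at half the mean.

(c) The density is at most $(2\pi)^{-r/2}$, and the volume is at most $(2\pi e/r)^{r/2}b^r$. ∎

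**Lemma E.3 (Poisson facts; Kingman, 1993; Choi, 1994).** *Independently marking the points of a Poisson process splits it into independent Poisson processes. For a Poisson process $\{\xi_i\}$ and a function $f\ge0$,*

$$\mathbb E\prod_i\big(1+f(\xi_i)\big)=\exp\Big(\mathbb E\sum_if(\xi_i)\Big).$$

*A Poisson variable with integer mean $n$ is at least $n$ with probability at least $1/2$.*

**Lemma E.4 (Nets and Gaussian matrices; Vershynin, 2018, Chapter 4).** *The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The maximum of a positive semidefinite quadratic form over the sphere is at most twice its maximum over this net. If $d\ge Ck$, a $d\times k$ matrix with independent $\mathcal N(0,1/d)$ entries lies in $\mathcal B$ with probability at least $1/2$.*
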